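# Contracting with a Planner whose weights are unknown: wage caps and a designated guarantor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Mastrolia's model of moral hazard, a Principal pays $N$ Agents whose efforts are chosen by a Planner maximizing a weighted sum of their utilities. We ask what the Principal can guarantee when she does not know the weights, and each Agent must get his reservation utility whatever they are. Output is Brownian, every Agent can work on every project at a quadratic cost, and the Principal may offer any deterministic menu of path-dependent contracts.

When nothing is known about the weights, wages must be capped. If moreover each Agent has the same cost on all projects, we solve the problem exactly, for every horizon and for smooth concave utilities. The Planner names one Agent, who receives a capped one-Agent contract, and the others receive their caps as fixed wages.

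In the linear-quadratic model with risk-neutral Agents, we find the long-run value for arbitrary cost coefficients. For identical Agents it is $N^2$ times smaller than with known equal weights. For costs that do not depend on the project, we also treat partial knowledge of the weights.

## 1 Introduction

An agency that funds a consortium pays each partner, but the coordinator of the consortium decides who does the work. The agency observes the results and not the division of labour. It also does not know whom the coordinator favours. A partner who is out of favour may be made to work for the bonuses of the others, and he will refuse a contract that allows this. Two questions follow.

a. Which contracts are acceptable to every partner, whomever the coordinator favours?

b. Which of them are best for the agency, and what does its ignorance cost?

Continuous-time moral hazard goes back to Holmström and Milgrom [11]; see Sannikov [20] and Cvitanić, Possamaï and Touzi [3] for the dynamic programming approach. When a Principal (*she*) hires several Agents (*he*), they are usually assumed to play a Nash equilibrium, as in Holmström [10] and Élie and Possamaï [7]. Mastrolia [16] introduced a Planner who imposes the efforts maximizing a sum of the Agents' utilities with weights $\lambda$. In a linear-quadratic example, he computed the optimal contracts and showed that some Planners benefit the Principal. These contracts are affine and depend on $\lambda$, although the Planner is exogenous and nothing obliges him to reveal $\lambda$.

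Cooperating Agents are also studied by Holmström and Milgrom [12] and Itoh [13], and in continuous time by Barlo and Özdoğan [1] and Djete [6]. Prescott and Townsend [17] examine how Pareto weights affect the best form of organization. In these works the Principal knows the objective of the group.

Worst-case contracting has mostly concerned an unknown technology or output distribution. There, linear contracts are often optimal: see Carroll [2], Dai and Toikka [5], Walton and Carroll [21] and Zuo [22], and Kambhampati [15] for an exception. We know of no earlier solution for a known technology, unknown weights and individual participation constraints.

We work with unbounded efforts and quadratic costs, and every Agent can work on every project. Costs are called *uniform* if each Agent has the same coefficient on all projects; it may differ between Agents. We obtain three results.

* If nothing is known about $\lambda$, the wages in any acceptable menu are bounded above (Proposition 4.1). This excludes every non-constant affine contract.
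* If in addition costs are uniform, an explicit menu of $N$ contracts is optimal among all deterministic menus (Theorem 4.1). With risk-neutral Agents, each has a fixed wage, and one Agent named by the Planner pays the shortfall of output below a target.
* With risk-neutral Agents and a payoff equal to total output, we find the value for long horizons $T$ (Theorem 5.1). The error is $O(\log T)$ for arbitrary costs and completely unknown weights. For uniform costs it is $O(1)$, and this also holds on a family of arbitrarily small sets of weights. Even on those sets, menus of affine contracts lose an amount proportional to $T$.

The table gives the Principal's long-run certainty equivalent per unit of time in the numerical example of [16]. Only the last entry is new.

| Known equal weights | No Planner | Known extreme weights | Unknown weights |
|:-:|:-:|:-:|:-:|
| 0.9 | at least 0.7 | 0.3 or 0.6 | 0.2 |

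Several tools are borrowed. The reduction of a quadratic cost to a relative entropy, and the resulting first-order condition, are due to Cvitanić, Wan and Zhang [4]. Jewitt, Kadan and Swinkels [14] showed that exogenous wage bounds truncate the optimal contract; our caps are endogenous. Convexity of the informed party's value is standard in screening, see Rochet [19]. Our contracts resemble the debt contracts that Hébert [9] derives from entropy costs and limited liability, and the scapegoat contracts of Rasmusen [18], in which the penalized Agent is drawn at random.

Section 2 describes the Economy and Section 3 recalls the case of a known Planner. Section 4 solves the problem with unknown weights, and Section 5 treats the linear-quadratic model. Integrability conditions are in Appendix A, and the technical proofs are in Appendices B and C.

## 2 The Economy

### 2.1 Efforts and contracts

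There are $N\ge2$ Agents, $d\ge1$ projects and a horizon $T>0$. Agent $i$ exerts a real-valued effort $a^{ji}$ on project $j$. An admissible effort $a\in\mathcal A$ induces a probability $\mathbb P^a$, equivalent to the Wiener measure $\mathbb P$, under which
$$dX^j_t=\sum_{i=1}^N a^{ji}_t\,dt+dW^{a,j}_t,\qquad X_0=0,$$
with $W^a$ a standard Brownian motion. The expected cost of Agent $i$ is
$$C_i(a):=\mathbb E^a\Big[\frac12\int_0^T\sum_{j=1}^d k^{ji}|a_t^{ji}|^2dt\Big],\qquad k^{ji}>0 .$$
Let $k_i:=d/\sum_j(1/k^{ji})$ be the harmonic mean of his coefficients. Costs are **uniform** if $k^{ji}=k_i$ for all $i,j$.

Agent $i$ receives at time $T$ a wage $\xi^i$, which may depend on the whole path of $X$. His utility is $\mathbb E^a[U_A^i(\xi^i)]-C_i(a)$, and his reservation utility is $R_0^i$. We assume that $U^i_A$ is a concave increasing $C^1$ bijection of $\mathbb R$.

We describe a contract by the vector $y$ with $y^i:=U^i_A(\xi^i)-R_0^i$. Then $\xi^i=w_i(y^i)$, where $w_i$ is a convex increasing $C^1$ bijection of $\mathbb R$. The surplus of Agent $i$ is
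$$J_i(y,a):=\mathbb E^a[y^i]-C_i(a).$$

The Principal has a gross payoff $S$, which is a functional of $X$, and a concave, strictly increasing $C^1$ utility $u:\mathbb R\to\mathbb R$. She obtains
$$\Pi(y,a):=\mathbb E^a\Big[u\Big(S-\sum_i w_i(y^i)\Big)\Big].$$

**Remark 2.1.** The model of [16, Section 5] is the case $N=d=2$, $S=X_T^1+X_T^2$, $U_A^i(x)=x$ and $u(x)=-e^{-R_Px}$, after changing the signs of $a^{12}$ and $a^{21}$. Its appetence terms sum to zero and can be absorbed in the wages.

### 2.2 Menus, participation and the Principal's guarantee

The Planner's weights lie in a set $\Lambda\subset(0,\infty)^N$. We do not normalize them. The Principal offers a menu of contracts, and the Planner picks a contract and an effort to maximize $\lambda\cdot J$.

**Definition 2.1 (Mechanism).** A mechanism on $\Lambda$ is a family $(y(\lambda),a(\lambda))_{\lambda\in\Lambda}$ of admissible contracts and efforts such that, for all $\lambda,\mu\in\Lambda$, $a\in\mathcal A$ and $i$,
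$$\lambda\cdot J(y(\lambda),a(\lambda))\ge\lambda\cdot J(y(\mu),a),\tag{IC}$$
$$J_i(y(\lambda),a(\lambda))\ge0.\tag{IR}$$
Its *guarantee* is $\inf_{\lambda\in\Lambda}\Pi(y(\lambda),a(\lambda))$. We denote by $U^P(\Lambda)$ the supremum of the guarantees.

Thus all $N$ Agents must take part, as in [16]. There is no limited liability, and the Principal does not draw lotteries. The definition lets her break the Planner's ties, but the menus we construct work however he breaks them.

## 3 Reminders on the model with a known Planner

For $\lambda\in(0,\infty)^N$, set
$$\kappa(\lambda):=\Big(\sum_i\frac1{\lambda_ik_i}\Big)^{-1},\qquad s_i(\lambda):=\frac{\kappa(\lambda)}{\lambda_ik_i}.$$
The $s_i$ are positive and sum to one. The function $\kappa$ is concave and positively homogeneous, with $\partial_i\kappa=k_is_i^2$. We write $H(\mathbb Q)$ for the relative entropy of $\mathbb Q$ with respect to $\mathbb P$. The next lemma is the computation of [4], applied to the Planner.

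**Lemma 3.1.** *Let costs be uniform. For every admissible contract $y$,*
$$\max_{a\in\mathcal A}\lambda\cdot J(y,a)=\kappa\log\mathbb E\big[e^{\lambda\cdot y/\kappa}\big].$$
*For every maximizer, $d\mathbb P^a/d\mathbb P$ is proportional to $e^{\lambda\cdot y/\kappa}$, and $C_i(a)=k_is_i^2H(\mathbb P^a)$.*

*Proof.* Let $a^i\in\mathbb R^d$ be the effort of Agent $i$, and let $b=\sum_ia^i$. Then
$$\sum_i\lambda_ik_i|a^i|^2=\kappa|b|^2+\sum_i\lambda_ik_i|a^i-s_ib|^2.\tag{3.1}$$
By (A.1), $\lambda\cdot J(y,a)\le\mathbb E^a[\lambda\cdot y]-\kappa H(\mathbb P^a)$. When these terms are finite, equality holds exactly if $a^i=s_ib$ for all $i$. By the Gibbs variational principle, the right side is maximal exactly at the stated density. This density has all moments, so it has finite entropy, makes $y$ integrable, and is generated by an admissible effort. ∎

So $s_i(\lambda)$ is the **share of the work** assigned to Agent $i$. It increases to one as $\lambda_i$ decreases to zero.

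Consider the model of Remark 2.1 with $R_0=0$. By [16, Section 5.2], the Principal's certainty equivalent is $Tg(\ell)$ under known weights $(\ell,1-\ell)$, and $Tg_{NA}$ without a Planner. The limits of $g$ at the endpoints satisfy
$$g(0)=1/k_1,\qquad g(1)=1/k_2,\qquad g_{NA}>\max(g(0),g(1)).\tag{3.2}$$
If all the $k^{ji}$ equal $k$, the formulas given there reduce to
$$g(\ell)=\frac{2}{k\,(1+4(\ell-\frac12)^2)},\qquad g_{NA}=\frac2{k(1+\alpha)},\qquad\alpha:=\frac{R_Pk}{2+3R_Pk}.\tag{3.3}$$

## 4 The problem of the Principal with unknown weights

In this section $\Lambda=(0,\infty)^N$.

### 4.1 Wages must be capped

A Planner who hardly cares about Agent $i$ will make him pay almost any cost to raise the wages of the others. The menu must therefore limit those wages. The next result, proved in Appendix B, also describes what such a Planner does.

**Proposition 4.1.** *Let the costs $k^{ji}$ be arbitrary, and fix a mechanism on $(0,\infty)^N$. Then all the $y^i(\lambda)$ are bounded above by one constant.*

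*Moreover, there is $M\in\mathbb R_+^N$ with the following property. For each $i$ there are weights $\lambda^n$ with $s_i(\lambda^n)\to1$ such that, writing $(y_n,a_n):=(y(\lambda^n),a(\lambda^n))$ and*
$$\eta_n:=\lambda^n\cdot\big(y_n-J(y_n,a_n)\big)/\lambda^n_i,$$
*we have*
$$\eta_n\le\min\big(y_n^i,\,M_i+\tfrac1n\big),\qquad C_i(a_n)\le M_i+\tfrac1n,\tag{4.1}$$
$$\mathbb E^{a_n}\big[(M_j-y_n^j)^+\big]\to0\quad\text{and}\quad C_j(a_n)\to0\qquad(j\ne i).\tag{4.2}$$

The same number $M_i$ plays two roles. It caps the incentives of Agent $i$ when he works alone, and it is a floor on his pay when another Agent works alone.

### 4.2 A one-Agent problem with a cap

For $M\ge0$ and $c\in\mathbb R$, let
$$V_i(M,c):=\sup\Big\{\mathbb E\big[e^{\eta/k_i}\,u(S-c-w_i(\eta))\big]:\ \eta\le M,\ \mathbb E[e^{\eta/k_i}]=1\Big\},\tag{4.3}$$
where $\eta$ ranges over real random variables. With uniform costs, this is the value of hiring Agent $i$ alone, at zero surplus, with a cap $M$ and a fixed expense $c$. The following lemma is proved in Appendix B.

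**Lemma 4.1.**

*(i) The value (4.3) is finite. It is attained by some $\eta^\star$ such that $\eta^\star$ and $\pi^\star:=S-c-w_i(\eta^\star)$ are both nondecreasing functions of $S$. If $U_A^i(x)=x$, then $\eta^\star=M-(m-S)^+$ for some $m\in[-\infty,\infty)$.*

*(ii) Let $\eta_n\le M_n$, where the constants $M_n$ satisfy $\limsup M_n\le M$, and let $\mathbb E[e^{\eta_n/k_i}]=1$. Let $r_n\ge0$ be random variables with $\mathbb E[e^{\eta_n/k_i}r_n]\to0$. Then*
$$\limsup_n\mathbb E\big[e^{\eta_n/k_i}u(S-c-w_i(\eta_n)+r_n)\big]\le V_i(M,c).$$

*(iii) $V_i$ is upper semicontinuous, and $\sup_MV_i(M,c)\to-\infty$ as $c\to\infty$.*

### 4.3 The optimal menu

Given $M\in\mathbb R^N_+$, put $c_i(M):=\sum_{j\ne i}w_j(M_j)$. Let $\eta_i^\star$ be the optimizer for $V_i(M_i,c_i(M))$ given by Lemma 4.1. The **guarantor menu** with caps $M$ consists of the $N$ contracts $y[1],\dots,y[N]$, where
$$y[i]^i:=\eta^\star_i,\qquad y[i]^j:=M_j\quad(j\neq i).$$

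**Theorem 4.1.** *Let costs be uniform. Then*
$$U^P\big((0,\infty)^N\big)=\max_{M\in\mathbb R_+^N}\ \min_{1\le i\le N}V_i\big(M_i,c_i(M)\big).\tag{4.4}$$
*For any maximizer $M$, the guarantor menu satisfies (IR) and guarantees this value, however the Planner breaks ties.*

*Proof.* By Lemma 4.1(iii), the function of $M$ in (4.4) is upper semicontinuous and tends to $-\infty$ at infinity. So the maximum exists.

*Step 1: participation.* Fix any $M$ and $\lambda$. The Planner has an optimal choice in the guarantor menu, by Lemma 3.1. Let $J$ be the surplus vector of any such choice. Clearly $J_l\le M_l$ for all $l$.

The Planner could instead select $y[j]$ and have Agent $j$ alone generate $\mathbb Q_j^\star:=e^{\eta^\star_j/k_j}\,\mathbb P$. This gives surplus $0$ to Agent $j$ and $M_l$ to each $l\ne j$. Optimality therefore yields
$$\lambda_jJ_j\ge\sum_{l\ne j}\lambda_l(M_l-J_l)\ge0.$$

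*Step 2: the guarantee.* Suppose the Planner selects $y[i]$. By Lemma 3.1, the density of $\mathbb P^a$ with respect to $\mathbb Q_i^\star$ is proportional to
$$\exp\big((1/s_i-1)\,\eta_i^\star/k_i\big).$$
This is a bounded nondecreasing function of $S$. The Principal's utility $u(\pi_i^\star)$ is also a nondecreasing function of $S$. Two such functions have nonnegative covariance, so
$$\Pi\ge\mathbb E^{\mathbb Q^\star_i}[u(\pi_i^\star)]=V_i(M_i,c_i(M)).$$
This proves "$\ge$" in (4.4).

*Step 3: no mechanism does better.* Fix a mechanism and an index $i$, and take $M$ and $\lambda^n$ from Proposition 4.1. Set $\hat\eta_n:=\eta_n/s_i(\lambda^n)$. Lemma 3.1 gives $d\mathbb P^{a_n}/d\mathbb P=e^{\hat\eta_n/k_i}$. By (4.1),
$$\hat\eta_n\le \frac{M_i+1/n}{s_i(\lambda^n)}\to M_i,\qquad y_n^i\ge\hat\eta_n-\varepsilon_n,$$
where $\varepsilon_n:=(1/s_i(\lambda^n)-1)(M_i+1)\to0$. The $w_j$ are increasing and convex, so for large $n$,
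$$\sum_jw_j(y^j_n)\ge w_i(\hat\eta_n)+c_i(M)-r_n,$$
with
$$r_n:=w_i'(M_i+1)\,\varepsilon_n+\sum_{j\ne i}w_j'(M_j)(M_j-y_n^j)^+ .$$
By (4.2), $\mathbb E^{a_n}[r_n]\to0$. Lemma 4.1(ii) then gives $\limsup_n\Pi(y_n,a_n)\le V_i(M_i,c_i(M))$. This holds for every $i$ with the same $M$, which proves "$\le$". ∎

**Interpretations.**

(i) One Agent bears all the wage risk, whatever the Agents' risk aversions. The others work although their wages are fixed, because the Planner makes them help the guarantor.

(ii) If $U_A^i(x)=x$ for all $i$, Agent $i$ has the fixed wage $R_0^i+M_i$, and pays back $(m_i-S)^+$ if he is named. His cap and his target are linked by
$$M_i=-k_i\log\mathbb E\big[e^{-(m_i-S)^+/k_i}\big].\tag{4.5}$$
The Principal receives $\max(S,m_i)$ minus a constant. Her utility function affects only the targets.

## 5 Application to the linear-quadratic model

From now on $U_A^i(x)=x$, $R_0=0$ and $S=\sum_jX_T^j$. Under $\mathbb P$, $S$ is a centred Gaussian variable with variance $\tau:=dT$.

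### 5.1 The optimal target

**Proposition 5.1.** *Assume that $k^{ji}=k$ for all $i,j$ and that $u(x)=x$. On $(0,\infty)^N$, an optimal menu gives all Agents the same target $m$, which is the unique solution of*
$$\mathbb E[(S-m)^+]=(N-1)\,k\,\mathbb E\big[e^{-(m-S)^+/k}\big].$$
*The value is $m+(N-1)k-NM$, with $M$ given by (4.5).*

*Proof.* Lowering all caps to the smallest one does not decrease the minimum in (4.4). So we may take a common target $m$, with cap $M(m)$.

Let $\psi(m):=\mathbb E^{\mathbb Q^\star}[(S-m)^+]=e^{M/k}\mathbb E[(S-m)^+]$. The objective is $m+\psi-NM$. We have $M'=\mathbb Q^\star(S<m)>0$ and $\psi'=M'\psi/k-(1-M')$. Hence the derivative of the objective is
$$M'\,\big(\psi/k-(N-1)\big).$$
Under $\mathbb Q^\star$, the density of $S-m$ is proportional to $\exp(-x^-/k-x^2/(2\tau)-mx/\tau)$. By the monotone likelihood ratio property, $\psi$ decreases strictly from $+\infty$ to $0$. The unique maximizer thus solves $\psi=(N-1)k$. ∎

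### 5.2 Partial knowledge of the Planner

Suppose the Principal knows that Agent $i$ is never assigned more than a share $\sigma_i$ of the work. For $\sigma\in(0,1]^N$ with $\sum_i\sigma_i\ge1$, set
$$\Lambda_\sigma:=\{\lambda:\ s_i(\lambda)\le\sigma_i\ \text{for all }i\},\qquad K_i:=k_i\sigma_i^2,\qquad K:=\sum_iK_i .$$
Complete ignorance is $\sigma=\mathbf 1$. The weights are known, up to scale, when $\sum_i\sigma_i=1$. We call $\sigma$ **interior** if
$$\sum_{j\ne i}\sigma_j<1<\sum_j\sigma_j\qquad\text{for every }i.$$
After normalizing the weights, the interior sets $\Lambda_\sigma$ include arbitrarily small neighbourhoods of any given $\lambda$. For $N=2$ they are exactly the nondegenerate compact subintervals of $(0,1)$.

Let $W(\sigma):=u^{-1}(U^P(\Lambda_\sigma))$ be the certainty equivalent of the Principal's value. Below, $O(1)$ refers to $T\to\infty$, with constants depending only on $d$, the costs and $\sigma$. The proof is in Appendix C.

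**Theorem 5.1.**

*(i) For arbitrary costs, let $m:=dT/K$ and $\bar q:=-\log\mathbb P(S\ge m)$. The single contract*
$$y^i:=K_i\,\bar q-\frac{K_i}{K}\,(m-S)^+\tag{5.1}$$
*satisfies (IR) for every $\lambda\in\Lambda_\sigma$. It leaves the Principal, almost surely, at least*
$$m-K\bar q=\frac{dT}{2K}-\frac K2\log T+O(1).$$

*(ii) If $\sigma=\mathbf 1$, or if costs are uniform, then $W(\sigma)\le dT/(2K)$ for every $T$.*

*(iii) Let costs be uniform, and let $\sigma$ be $\mathbf 1$ or interior. Then*
$$W(\sigma)=\frac{dT}{2K}-\frac K2\log T+O(1),$$
*so (5.1) is optimal among all mechanisms up to a bounded amount. Moreover, there is $K'>K$, independent of $T$, such that mechanisms whose contracts are affine in $X_T$ guarantee a certainty equivalent of at most $dT/(2K')+O(1)$.*

**Interpretations.**

(i) To leading order, each Agent is paid as if he faced the Planner least favourable to him, although no single Planner need be least favourable to all of them.

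(ii) With known equal weights, selling the output to the Agents yields the first-best rate $\frac d2\sum_i1/k_i$. With unknown weights the rate is $\frac d2\big/\sum_ik_i$. For identical Agents the ratio is $N^2$. The second rate is below the rate $d/(2k_i)$ of any one Agent hired alone.

### 5.3 Comparison with the no-Planner model

**Proposition 5.2.** *Consider the model of Remark 2.1 with $R_0=0$.*

*(i) For arbitrary costs, a Planner whose weights are completely unknown harms the Principal at every horizon, and*
$$\lim_{T\to\infty}\frac{W(\mathbf 1)}T=\Big(\frac1{g(0)}+\frac1{g(1)}\Big)^{-1}.$$

*(ii) Let all the $k^{ji}$ equal $k$. Suppose the Principal knows only that the weights $(\ell,1-\ell)$ satisfy $|\ell-\frac12|\le\varepsilon$, where $0<\varepsilon<\frac12$. If*
$$\varepsilon<\tfrac12\big(\sqrt{1+\alpha}-1\big),$$
*the Planner strictly benefits her for all large $T$. Otherwise he does so for no $T$.*

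*Proof.* In (i), $d/(2K)=1/(k_1+k_2)$. Apply Theorem 5.1(i)–(ii) and (3.2).

In (ii), $s_1=1-\ell$ and $s_2=\ell$. So $\sigma_1=\sigma_2=\frac12+\varepsilon$, and $d/(2K)=2/(k(1+2\varepsilon)^2)$. Compare with $g_{NA}$ in (3.3). ∎

By (3.3), a *known* bias $\varepsilon$ causes a loss of second order, and the Planner remains beneficial as long as $\varepsilon<\frac12\sqrt\alpha$. An unknown bias causes a loss of first order. For $R_Pk=1$, the tolerable bias falls from about $0.22$ to about $0.05$.

## 6 Conclusion

When the Planner's weights are unknown, the contract has to protect each Agent from the Planner. With uniform costs and no information on the weights, the best way to do so is to cap wages and let the Planner name one guarantor. In the linear-quadratic model, the advantage of a Planner found in [16] disappears under complete ignorance. For identical Agents and long horizons, it survives below an explicit level of uncertainty.

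We have not found the exact finite-horizon optimum for non-uniform costs or for interior $\sigma$. Lotteries, limited liability and bounded efforts are not covered either. Another open case is a Principal who has a prior on $\lambda$ but must still ensure participation for all weights. Proposition 4.1 applies to her, since it uses only (IC) and (IR).

## Appendix A. The mathematical model

Under $\mathbb P$, $X$ is a standard $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)_{t\le T}$. All random variables are $\mathcal F_T$-measurable. We write $e_1,\dots,e_N$ for the canonical basis of $\mathbb R^N$.

An effort $a$ is admissible if it is predictable with $\int_0^T|a_t|^2dt<\infty$ almost surely, if the stochastic exponential of $\int b\cdot dX$ is a martingale, where $b^j:=\sum_ia^{ji}$, and if all the $C_i(a)$ are finite. The terminal value of this exponential is $d\mathbb P^a/d\mathbb P$.

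We use the following classical fact (see Föllmer [8]). Every probability $\mathbb Q$ equivalent to $\mathbb P$ has a density of this form for some predictable drift $b$, and
$$H(\mathbb Q)=\frac12\mathbb E^{\mathbb Q}\int_0^T|b_t|^2dt.\tag{A.1}$$
In particular, if $H(\mathbb Q)<\infty$, any one Agent can generate $\mathbb Q$ while the others stay idle.

A contract $y$ is admissible if it is $\mathbb R^N$-valued and $\mathbb E[e^{py^i}]<\infty$ for all $p>0$ and all $i$. We assume that $\mathbb E[e^{p|S|}]<\infty$ and $\mathbb E|u(S-c)|<\infty$ for all $p>0$ and $c\in\mathbb R$.

By the entropy inequality, $S$ and $(y^i)^+$ are integrable under every $\mathbb P^a$. Hence $J_i\in[-\infty,\infty)$. Under (IR), $y$ is $\mathbb P^a$-integrable, and $\Pi\in[-\infty,\infty)$ is well defined by concavity.

## Appendix B. Technical proofs of Section 4

### Proof of Proposition 4.1

*Step 1: two support functions.* Write $U(\lambda):=J(y(\lambda),a(\lambda))\in\mathbb R_+^N$. Let $\mathcal Y\subset\mathbb R^N$ be the union over $\lambda$ of the supports of the laws of $y(\lambda)$. For $\mu\in\mathbb R^N_+$, define
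$$\Phi(\mu):=\sup_\lambda\mu\cdot U(\lambda),\qquad h(\mu):=\sup_{x\in\mathcal Y}\mu\cdot x .$$
Both functions are sublinear, and $\Phi\le h$ because costs are nonnegative. By (IC), $\Phi(\lambda)=\lambda\cdot U(\lambda)$ on $(0,\infty)^N$. By (IR), $\Phi$ is nondecreasing, so it is finite on $\mathbb R_+^N$.

Apply (IC) at $\mu+\varepsilon\mathbf 1$, use $\Phi(\mu+\varepsilon\mathbf 1)\le\Phi(\mu)+\varepsilon\Phi(\mathbf 1)$, and let $\varepsilon\to0$. This gives
$$\mu\cdot J(y(\lambda),a)\le\Phi(\mu)\qquad\text{whenever }J(y(\lambda),a)\text{ is finite}.\tag{B.1}$$
We claim that
$$h(\mu)=\Phi(\mu)\qquad\text{if }\mu_i=0\text{ for some }i.\tag{B.2}$$
Let $x$ lie in the support of $y=y(\lambda)$, and let $\mathbb Q_n$ have density proportional to $e^{-n|y-x|}$. Then $H(\mathbb Q_n)<\infty$ and $\mathbb E^{\mathbb Q_n}|y-x|\to0$. Let Agent $i$ alone generate $\mathbb Q_n$. His cost has weight zero, so (B.1) gives $\mu\cdot x\le\Phi(\mu)$ in the limit. This proves (B.2).

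Since $N\ge2$, (B.2) applies to each $e_j$. Thus $y^j(\lambda)\le h(e_j)=\Phi(e_j)<\infty$, which is the first assertion. It follows that $h$ is finite on $\mathbb R_+^N$. Being sublinear and lower semicontinuous, it satisfies $h(\nu+\varepsilon\nu')\to h(\nu)$ as $\varepsilon\downarrow0$, for all $\nu,\nu'\in\mathbb R_+^N$.

*Step 2: the caps.* Define
$$M_i:=\inf\Big\{\frac{h(\nu+te_i)-h(\nu)}t:\ \nu\in\mathbb R_+^N,\ t>0\Big\}.\tag{B.3}$$
By convexity, the quotient is nondecreasing in $t$ and in $\nu_i$. We may therefore restrict the infimum to $\nu_i=0$. For such $\nu$,
$$h(\nu+te_i)\ge\Phi(\nu+te_i)\ge\Phi(\nu)=h(\nu),$$
so $M_i\ge0$. By the continuity noted in Step 1, we may also require $\nu_j>0$ for all $j\ne i$.

*Step 3: the weights.* Fix $i$ and $n$. Choose $\mu$ with $\mu_i=0$ and $\mu_j>0$ for $j\neq i$, such that
$$h(\mu+te_i)-h(\mu)\le t(M_i+1/n)\qquad\text{for all small }t>0.$$
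Let $\lambda:=\mu+te_i$ and $(y,a):=(y(\lambda),a(\lambda))$. Put
$$\eta:=\big(\lambda\cdot y-\Phi(\lambda)\big)/t,\qquad G:=h(\mu)-\mu\cdot y\ge0 .$$
Since $\Phi(\lambda)\ge\Phi(\mu)=h(\mu)$, we have
$$t\eta\le h(\lambda)-h(\mu)\le t(M_i+1/n),\qquad t\eta\le ty^i-G.\tag{B.4}$$
Moreover $t\,\mathbb E^a[\eta]=\sum_j\lambda_jC_j(a)\ge0$. Taking expectations in (B.4) gives
$$C_i(a)\le M_i+\frac1n,\qquad C_j(a)\le\frac{t(M_i+1)}{\mu_j}\quad(j\ne i),\qquad\mathbb E^a[G]\le t\,h(e_i).$$
Finally, for $j\ne i$, the definition of $M_j$ gives
$$\mu_jy^j=h(\mu)-G-(\mu-\mu_je_j)\cdot y\ \ge\ h(\mu)-h(\mu-\mu_je_j)-G\ \ge\ \mu_jM_j-G.$$
Hence $\mathbb E^a[(M_j-y^j)^+]\le t\,h(e_i)/\mu_j$.

As $t\to0$ with $\mu$ fixed, $s_i(\lambda)\to1$. Choose $t$ so small that $1-s_i(\lambda)$ and the quantities in (4.2) are at most $1/n$, and set $\lambda^n:=\lambda$. ∎

### Proof of Lemma 4.1

We drop the index $i$ and put $x:=S-c$. Define
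$$F_u(x,\eta):=u(x-w(\eta))-k\,u'(x-w(\eta))\,w'(\eta).$$
This is the derivative of $L\mapsto L\,u(x-w(k\log L))$ at $L=e^{\eta/k}$. It is continuous, strictly increasing in $x$ and strictly decreasing in $\eta$. In particular, that function of $L$ is concave.

For $\pi_0\in\mathbb R$, let $\tilde u$ equal $u$ on $[\pi_0,\infty)$, and equal the tangent of $u$ at $\pi_0$ on $(-\infty,\pi_0]$. Then $\tilde u\ge u$, and $\tilde u$ is concave, strictly increasing, $C^1$ and Lipschitz with constant $u'(\pi_0)$. Let $L=e^{\eta/k}$ and $L^\star=e^{\eta^\star/k}$, and let $r\ge0$. Concavity gives the pointwise inequality
$$L\,u(x-w(\eta)+r)\le L^\star\tilde u(x-w(\eta^\star))+F_{\tilde u}(x,\eta^\star)(L-L^\star)+u'(\pi_0)\,Lr.\tag{B.5}$$

*Proof of (i) and (ii) for $M>0$.* The map $F_u(x,\cdot)$ is a bijection from $\mathbb R$ onto $(-\infty,\sup u)$. Indeed, it tends to $-\infty$ at $+\infty$. As $\eta\to-\infty$, the product $u'w'$ stays bounded, and it tends to zero if $\sup u<\infty$.

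For $\theta<\sup u$, let $\eta_\theta(x)$ solve $F_u(x,\eta)=\theta$. It is increasing in $x$. The number $\pi_\theta(x):=x-w(\eta_\theta(x))$ solves
$$u(\pi)-k\,u'(\pi)\,w'(\eta_\theta(x))=\theta .$$
The left side is strictly increasing in $\pi$ and nonincreasing in $x$. So $\pi_\theta$ is nondecreasing, and it is constant if $w$ is affine.

By dominated convergence, $\theta\mapsto\mathbb E[e^{\min(\eta_\theta(x),M)/k}]$ is continuous, with limits $e^{M/k}>1$ and $0$ at the ends of its domain. Choose $\theta$ where it equals one, and set
$$\eta^\star:=\min(\eta_\theta(x),M),\qquad\text{so that}\qquad\pi^\star=\max\big(\pi_\theta(x),\,x-w(M)\big).$$
Both are nondecreasing in $S$. They have the stated form when $w'\equiv1$.

Let $F^\star:=F_u(x,\eta^\star)$. Then $F^\star=\theta$ on $\{\eta^\star<M\}$, and $\theta\le F^\star\le\max(\theta,u(x-w(M)))$ everywhere. So $F^\star$ is integrable.

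Also $u(\pi^\star)>F^\star\ge\theta$, and $u(\pi^\star)$ is bounded above by an affine function of $(x,\eta^\star)$. Since $L^\star$ and $L^\star\eta^\star$ are bounded, $L^\star u(\pi^\star)$ is integrable.

Take $\pi_0:=u^{-1}(\theta)$, so that $\tilde u$ and $u$ agree near $\pi^\star$. Suppose $\eta\le M'$ and $\mathbb E[L]=1$. Then $\mathbb E[\theta(L-L^\star)]=0$, and (B.5) yields
$$\mathbb E[L\,u(x-w(\eta)+r)]\le\mathbb E[L^\star u(\pi^\star)]+\mathbb E[F^\star-\theta]\,\big(e^{M'/k}-e^{M/k}\big)^++u'(\pi_0)\,\mathbb E[Lr].$$
Taking $M'=M$ and $r=0$ proves (i). Taking $(\eta,M',r)=(\eta_n,M_n,r_n)$ proves (ii).

*Proof of (i) and (ii) for $M=0$.* Only $\eta^\star=0$ is feasible, so (i) holds, with $m=-\infty$. In (ii), the densities $L_n=e^{\eta_n/k}$ are uniformly bounded, and $\mathbb E|L_n-1|=2\mathbb E(L_n-1)^+\to0$. For any $\pi_0$, $F_{\tilde u}(x,0)$ is integrable. So (B.5) bounds the upper limit by $\mathbb E[\tilde u(x-w(0))]$. Let $\pi_0\to-\infty$ and use monotone convergence.

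*Proof of (iii).* If $(M_n,c_n)\to(M,c)$, apply (ii) to the corresponding optimizers, with $r_n=|c_n-c|$. This gives upper semicontinuity.

Next, let $\eta$ be feasible, $\mathbb Q:=e^{\eta/k}\,\mathbb P$ and $\gamma:=kw'(0)>0$. Since $\mathbb E^{\mathbb Q}[\eta]=kH(\mathbb Q)$,
$$\mathbb E^{\mathbb Q}[S-w(\eta)]\le\mathbb E^{\mathbb Q}[S]-\gamma H(\mathbb Q)-w(0)\le\gamma\log\mathbb E[e^{S/\gamma}]-w(0)=:c_0 .$$
By Jensen's inequality, $V(M,c)\le u(c_0-c)$, which tends to $-\infty$ as $c\to\infty$. ∎

## Appendix C. Proof of Theorem 5.1

### The contract (5.1): proof of (i)

The process $B:=\sum_jX^j/\sqrt d$ is a $\mathbb P$-Brownian motion. Under $\mathbb P^a$ its drift is $\vartheta=\sum_i\vartheta^i$, where $\vartheta^i:=\sum_ja^{ji}/\sqrt d$. By the Cauchy–Schwarz inequality,
$$\sum_jk^{ji}|a^{ji}|^2\ge k_i|\vartheta^i|^2,\tag{C.1}$$
with equality when $a^{ji}$ is proportional to $1/k^{ji}$.

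Put $q:=\frac12\mathbb E^a\int_0^T\vartheta_t^2dt$. By (C.1) and (3.1), $\sum_i\lambda_iC_i(a)\ge\kappa q$. Equality holds exactly when (C.1) is an equality and $\vartheta^i=s_i\vartheta$ for all $i$. In that case $C_i(a)=k_is_i^2q$.

Under (5.1), a Planner with $\lambda\in\Lambda_\sigma$ minimizes
$$\beta\,\mathbb E^a[(m-S)^+]+\frac1\kappa\sum_i\lambda_iC_i(a),\qquad\beta:=\frac{\sum_i\lambda_iK_i}{K\kappa}.$$
We have $\beta\ge1/K$, because $\kappa=\sum_i\lambda_ik_is_i^2\le\sum_i\lambda_iK_i$.

Let $Y_t:=\log\mathbb E[e^{-\beta(m-S)^+}\mid\mathcal F_t]$. Its terminal value is a Lipschitz function of $B_T$, so $dY=Z\,dB-\frac12Z^2dt$ with $Z$ bounded. Taking expectations under $\mathbb P^a$ gives
$$\beta\,\mathbb E^a[(m-S)^+]+q=-Y_0+\frac12\mathbb E^a\int_0^T(\vartheta_t-Z_t)^2dt.$$
Hence a bounded optimal effort exists, and every optimal effort has $\vartheta=Z$ and $C_i(a)=k_is_i^2q\le K_iq$. Since $-Y_0\le\bar q$,
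$$J_i\ge K_i\big(\bar q-\beta\,\mathbb E^a[(m-S)^+]-q\big)\ge0.$$
The Principal's net payoff is $\max(S,m)-K\bar q$. The Gaussian tail estimate gives $\bar q=\tau/(2K^2)+\frac12\log\tau+O(1)$. This proves (i).

### The leading term: proof of (ii)

By Jensen's inequality, for all the remaining upper bounds it suffices to bound the expected profit $\mathbb E^a[S-\sum_iy^i]$ for suitable weights. We shall use
$$\max_{x\ge0}\big(\sqrt{2\tau x}-Kx\big)=\tau/(2K).\tag{C.2}$$

*Arbitrary costs and $\sigma=\mathbf 1$.* Take $M$ from Proposition 4.1. Choose $i$ minimizing $M_i/k_i$, and let $x_n:=C_i(a_n)/k_i$ along the corresponding sequence. By (C.1) and (4.2),
$$\mathbb E^{a_n}[S]\le\sum_j\sqrt{2\tau C_j(a_n)/k_j}=\sqrt{2\tau x_n}+o(1).$$
By (IR), (4.1) and (4.2), the expected wages are at least
$$k_ix_n+\sum_{j\ne i}M_j-o(1)\ge Kx_n-o(1).$$
Now apply (C.2).

*Uniform costs and any $\sigma$.* Fix a mechanism on $\Lambda_\sigma$, and set
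$$q(\lambda):=H(\mathbb P^{a(\lambda)}),\qquad\bar y(\lambda):=\mathbb E^{a(\lambda)}[y(\lambda)],\qquad q_0:=\inf_{\Lambda_\sigma}q.$$
By Lemma 3.1, the surplus vector is $\bar y-q\nabla\kappa$, and the Planner's value is $\Phi=\lambda\cdot\bar y-q\kappa$. Define
$$\Psi:=\Phi+q_0\kappa,\qquad p:=\bar y-(q-q_0)\nabla\kappa .$$
Then $\Psi(\lambda)=\lambda\cdot p(\lambda)$, and (IR) gives $p_i\ge q_0k_is_i^2$.

A Planner with weights $\lambda'$ can take $y(\lambda)$ and generate $\mathbb P^{a(\lambda)}$ with his own shares of work. Also $\kappa(\lambda')\le\lambda'\cdot\nabla\kappa(\lambda)$, by concavity and homogeneity. So (IC) gives
$$\Psi(\lambda')\ge\lambda'\cdot\bar y(\lambda)-(q(\lambda)-q_0)\,\kappa(\lambda')\ge\lambda'\cdot p(\lambda).\tag{C.3}$$
It follows that $(\lambda-\lambda')\cdot(p(\lambda)-p(\lambda'))\ge0$. In particular, $p_i$ does not increase when $\lambda_i$ alone is lowered.

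Lowering $\lambda_i$ raises $s_i$ and lowers the other shares. The weights therefore stay in $\Lambda_\sigma$ while $s_i$ approaches $\sigma_i$. Consequently
$$\bar y^i(\lambda)\ge p_i(\lambda)\ge K_iq_0\qquad\text{for all }\lambda\in\Lambda_\sigma .\tag{C.4}$$
By (A.1), $\mathbb E^{a(\lambda)}[S]\le\sqrt{2\tau q(\lambda)}$. Let $q(\lambda)\to q_0$ and apply (C.2). This proves (ii).

### The logarithmic term: proof of (iii)

We first show that a law whose log-density is nearly constant must pay an extra entropy of about $\frac12\log\tau$.

**Lemma C.1.** *Let $\mathbb Q$ be equivalent to $\mathbb P$, with $q:=H(\mathbb Q)<\infty$. Put $D:=\log\frac{d\mathbb Q}{d\mathbb P}-q$ and $\Delta:=\mathbb E^{\mathbb Q}[D^+]$. Then*
$$\mathbb E^{\mathbb Q}[S]-Kq\le\frac\tau{2K}-K\log\frac{\sqrt{2\pi\tau}}K+K\big(4+\log(2\Delta+4)\big).$$

*Proof.* Let $A:=\log(\sqrt{2\pi\tau}/K)$ and $z:=S/K-\tau/(2K^2)-q+A$. We must show that $\mathbb E^{\mathbb Q}[z]\le4+\log(2\Delta+4)$, so we may assume $\mathbb E^{\mathbb Q}[z]\ge0$.

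Under $\tilde{\mathbb P}:=e^{S/K-\tau/(2K^2)}\,\mathbb P$, the variable $z$ is Gaussian with variance $\tau/K^2$. Its density is thus at most $e^{-A}$. For every Borel $f\ge0$,
$$\mathbb E^{\mathbb Q}[e^{z-D}f(z)]=e^A\,\tilde{\mathbb E}[f(z)]\le\int_{\mathbb R}f .$$
First take $f(z)=e^{-z/2}\mathbf 1_{z>0}$. Since $z/2\le D+e^{z/2-D}$, we get $\mathbb E^{\mathbb Q}[z^+]\le2(\Delta+2)$. Hence $\mathbb E^{\mathbb Q}|z|\le4(\Delta+2)$.

Next take $f(z)=e^{-|z|/(\Delta+2)}$. Jensen's inequality and $\mathbb E^{\mathbb Q}[D]=0$ give
$$\mathbb E^{\mathbb Q}[z]\le\frac{\mathbb E^{\mathbb Q}|z|}{\Delta+2}+\log(2\Delta+4)\le4+\log(2\Delta+4).\qquad∎$$

*The case $\sigma=\mathbf 1$.* Apply Theorem 4.1 with $u(x)=x$. Let $M$ be a maximizer, choose $i$ minimizing $M_i/k_i$, and take $\mathbb Q=\mathbb Q_i^\star$. Its log-density is at most $M_i/k_i$, so $q+\Delta\le M_j/k_j$ for all $j$. Therefore
$$W(\mathbf 1)\le\mathbb E^{\mathbb Q}[S]-k_iq-\sum_{j\ne i}M_j\le\mathbb E^{\mathbb Q}[S]-Kq-(K-k_i)\Delta .$$
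Since $K>k_i$, the expression $K\log(2\Delta+4)-(K-k_i)\Delta$ is bounded above. Lemma C.1 gives the required bound.

By Proposition 4.1, affine contracts in a mechanism are constant. They induce no effort and give a profit of at most zero.

*The interior case.* Below, $C$ denotes positive constants depending only on the $k_i$ and $\sigma$. Fix a mechanism, and choose $\lambda$ with $q:=q(\lambda)\le q_0+1$. Write $y$, $\bar y$, $\kappa$, $\mathbb Q$ and $D$ for the objects associated with $\lambda$. By Lemma 3.1, $\lambda\cdot(y-\bar y)=\kappa D$.

Let $\rho:=\sum_j(\bar y^j-K_jq_0)$. Each term of this sum is nonnegative, by (C.4). The expected profit at $\lambda$ is
$$\mathbb E^{\mathbb Q}[S]-Kq_0-\rho\le\mathbb E^{\mathbb Q}[S]-Kq+K-\rho.\tag{C.5}$$
We bound $D$ in terms of $\rho$, by letting two other Planners take the contract $y$.

Put $\bar\sigma:=\sum_j\sigma_j>1$. There is an $i$ with $s:=s_i(\lambda)\le\sigma_i/\bar\sigma$. Since $\sigma$ is interior, we also have $s\ge1-\sum_{j\ne i}\sigma_j>0$ and $\sigma_i<1$. Let $s'$ be either of the two numbers
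$$\sigma_i,\qquad\tfrac12(\sigma_i+\sigma_i/\bar\sigma).$$
Choose $\delta>0$ so that $\lambda':=\lambda-\delta e_i$ has $s_i(\lambda')=s'$. Then $\lambda'\in\Lambda_\sigma$. With $\kappa':=\kappa(\lambda')$, the definitions give $\kappa-\kappa'=\delta k_iss'$ and $\kappa/\kappa'=(1-s)/(1-s')$. Hence
$$\frac\delta{\kappa'}=\frac{s'-s}{k_iss'(1-s')}\in[1/C,\,C].$$
By (C.3) and (C.4),
$$\Psi(\lambda')=\lambda\cdot p(\lambda')-\delta p_i(\lambda')\le\Psi(\lambda)-\delta K_iq_0\le\lambda\cdot\bar y-\delta K_iq_0\le\lambda'\cdot\bar y+\delta\rho .$$

Consider the $\mathbb Q$-centred variable
$$\zeta:=\frac{\lambda'\cdot(y-\bar y)}{\kappa'}-D=\frac\delta{\kappa'}\Big(k_iss'D-(y^i-\bar y^i)\Big).$$
By (IC) and Lemma 3.1, $\kappa'\log\mathbb E[e^{\lambda'\cdot y/\kappa'}]\le\Phi(\lambda')$. Therefore
$$\log\mathbb E^{\mathbb Q}[e^\zeta]\le q+\frac{\Phi(\lambda')-\lambda'\cdot\bar y}{\kappa'}=q-q_0+\frac{\Psi(\lambda')-\lambda'\cdot\bar y}{\kappa'}\le C(1+\rho).\tag{C.6}$$
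It follows that
$$\mathbb E^{\mathbb Q}|\zeta|=2\,\mathbb E^{\mathbb Q}[\zeta^+]\le2\log\big(1+\mathbb E^{\mathbb Q}[e^\zeta]\big)\le C(1+\rho).$$

Now subtract the variables $\kappa'\zeta/\delta$ obtained for the two values of $s'$. The term $y^i-\bar y^i$ cancels, and the coefficient of $D$ is bounded away from zero. Hence $\Delta\le\mathbb E^{\mathbb Q}|D|\le C(1+\rho)$. By (C.5) and Lemma C.1, the expected profit is at most
$$\frac\tau{2K}-\frac K2\log\tau+C+K\log(1+\rho)-\rho .$$
Since $K\log(1+\rho)-\rho$ is bounded above, this gives the required bound. Together with (i), it proves the expansion of $W(\sigma)$.

Finally, suppose $y$ is affine in $X_T$. Then $X$ has constant drift under $\mathbb Q$, the variables $\zeta$ and $D$ are centred Gaussian, and $\mathbb E^{\mathbb Q}[D^2]=2q$. So (C.6) reads $\frac12\mathbb E^{\mathbb Q}[\zeta^2]\le C(1+\rho)$. The same subtraction, now in $L^2(\mathbb Q)$, gives $q\le C(1+\rho)$. By (C.5), the expected profit is at most
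$$\sqrt{2\tau q}-(K+1/C)\,q+K+1\le\frac\tau{2(K+1/C)}+K+1 .$$
This proves the last assertion, with $K'=K+1/C$. ∎

## References

[1] M. Barlo and A. Özdoğan. Optimality of linearity with collusion and renegotiation. *Mathematical Social Sciences*, 71, 2014.

[2] G. Carroll. Robustness and linear contracts. *American Economic Review*, 105(2), 2015.

[3] J. Cvitanić, D. Possamaï and N. Touzi. Dynamic programming approach to principal–agent problems. *Finance and Stochastics*, 22, 2018.

[4] J. Cvitanić, X. Wan and J. Zhang. Optimal compensation with hidden action and lump-sum payment in a continuous-time model. *Applied Mathematics and Optimization*, 59, 2009.

[5] T. Dai and J. Toikka. Robust incentives for teams. *Econometrica*, 90(4), 2022.

[6] M. F. Djete. Three connected problems: principal with multiple agents in cooperation, Principal–Agent with McKean–Vlasov dynamics and multitask Principal–Agent. arXiv:2410.15818, 2024.

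[7] R. Élie and D. Possamaï. Contracting theory with competitive interacting agents. *SIAM Journal on Control and Optimization*, 57(2), 2019.

[8] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences 69, Springer, 1985.

[9] B. Hébert. Moral hazard and the optimality of debt. *Review of Economic Studies*, 85(4), 2018.

[10] B. Holmström. Moral hazard in teams. *Bell Journal of Economics*, 13(2), 1982.

[11] B. Holmström and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. *Econometrica*, 55(2), 1987.

[12] B. Holmström and P. Milgrom. Regulating trade among agents. *Journal of Institutional and Theoretical Economics*, 146, 1990.

[13] H. Itoh. Coalitions, incentives, and risk sharing. *Journal of Economic Theory*, 60, 1993.

[14] I. Jewitt, O. Kadan and J. Swinkels. Moral hazard with bounded payments. *Journal of Economic Theory*, 143, 2008.

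[15] A. Kambhampati. Robust performance evaluation of independent and identical agents. arXiv:2401.16542, 2024.

[16] T. Mastrolia. Moral hazard in welfare economics: on the advantage of Planner's advices to manage employees' actions. arXiv:1706.01254, 2017.

[17] E. S. Prescott and R. M. Townsend. Collective organizations versus relative performance contracts: inequality, risk sharing, and moral hazard. *Journal of Economic Theory*, 103, 2002.

[18] E. Rasmusen. Moral hazard in risk-averse teams. *RAND Journal of Economics*, 18(3), 1987.

[19] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16, 1987.

[20] Y. Sannikov. A continuous-time version of the principal–agent problem. *Review of Economic Studies*, 75(3), 2008.

[21] D. Walton and G. Carroll. A general framework for robust contracting models. *Econometrica*, 90(5), 2022.

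[22] S. Zuo. Distributional robustness of linear contracts. arXiv:2604.24732, 2026.
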